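# Additive Models Explained by Folding: A Short Proof of the Complexity Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassan, Moshkovitz and Katz classified the complexity of explaining generalized additive models (GAMs) by input domain, component type and explanation type. We give a short, self-contained proof of this classification, using only the hardness of Partition. The difficult part, hardness for neural additive models, follows from one explicit function made of two chains of absolute values. It needs no bit extraction or Boolean gadgets, and it handles every query on both discrete and continuous domains. The proof also shows that (i) the minimum sufficient reason query for neural additive models is coNP-complete, improving the known $\Delta_2^P$ upper bound; (ii) four queries listed as hard for explainable boosting machines are in polynomial time, so those entries are false unless P = NP; and (iii) the algorithms for continuous splines necessarily involve comparing sums of square roots.

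## 1 Introduction

A GAM adds up one function of each feature. Bassan, Moshkovitz and Katz [1], henceforth BMK, asked when this structure makes explanations easy to compute. Their main result is a classification (their Table 1 and Propositions 1–7), from which their separation theorems follow.

The main difficulty is to prove hardness for a ReLU network with a *single* input. BMK start from the hardness of verifying networks with many inputs, add a subnetwork that decodes one number into bits, and then treat the queries one by one. A later proof of single-input hardness, by Bournez, Cohen, Cohen and Wurm [2], combines digit extraction, clause evaluation and a fractal gadget that detects invalid encodings. Both arguments must contend with the fact that decoding is discontinuous while networks are continuous.

**Our contributions.** We prove the classification without decoding anything. The exception is a group of hardness entries for boosted trees, which cannot be proved unless P = NP. For these we give polynomial-time algorithms. Section 4 lists the differences from BMK's statement.

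**Key insights.**

- **Folding computes distances.** If each $c_j$ is at least the sum of its predecessors, then $|\cdots||t|-c_m|\cdots-c_1|$ is the distance from $t$ to the set of sums $\pm c_1\pm\dots\pm c_m$. Two such sets can be made to meet once for each solution of a Partition instance. This gives every lower bound for neural components on non-enumerable domains.
- **One input is worst for all feature subsets.** Computing this input gives the algorithms for sufficient and contrastive reasons. Guessing it gives the NP and coNP bounds, with no linear programming.

Section 6 outlines the argument, and the appendix gives complete proofs.

## 2 Preliminaries

**Setting.** The input space is $\mathcal X_1\times\dots\times\mathcal X_n$. A GAM has score
$$F(z)=\beta_0+\sum_{j=1}^n g_j(z_j),$$
where each coefficient is absorbed into its component $g_j$. For regression, $f=F$. For classification, $f=\operatorname{step}(F)$, which is $1$ if $F\ge0$ and $0$ otherwise. The parameters and the instance $x$ are rationals written in binary. A rational is *short* if its length is polynomial in the input length.

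**Complexity classes.** We write P for polynomial time, for both decision and function problems. We write $\mathrm P^{\surd}$ for polynomial time when finding the sign of $\sum_j(p_j+q_j\sqrt{r_j})$, for given rationals with $r_j\ge0$, counts as one step.

A numerical query is *#P-complete* if it is #P-hard under polynomial-time Turing reductions and can be computed in polynomial time with a #P oracle. Answers need not be rational: $\operatorname{step}(1-z_1^2-z_2^2)$ has mean $\pi/4$ on $[0,1]^2$. The oracle upper bound therefore means computation to within $2^{-\ell}$, with $\ell$ given in unary. It is exact on finite domains with uniform or tabulated distributions. Our lower bounds use polynomially many bits of each answer, so they hold under either reading.

**Partition.** For nonnegative integers $w_1,\dots,w_m$ in binary, put
$$N=\#\{s\in\{\pm1\}^m: s\cdot w=0\}.$$
The only hardness results we use are that *deciding $N>0$ is NP-complete* [3] and that *computing $N$ is #P-complete*. The second follows from the #P-completeness of #3SAT [4]. The textbook reduction to Subset Sum [5, Theorem 34.15] preserves the number of solutions. For target $T$, appending the weight $|2T-\sum_j w_j|$ then gives a Partition instance with twice as many solutions.

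## 3 Dimensions of the Classification

### 3.1 The input domain

An *enumerable* domain $\mathcal X_j$ is an explicit list. A *discrete* domain consists of the integers between two bounds written in binary; fixed-point grids reduce to this by scaling. A *continuous* domain is a compact interval with rational endpoints.

### 3.2 The component type

In a *Smooth GAM*, each component is a spline, that is, a piecewise polynomial of degree at most three. On continuous domains splines are continuous, as in [1, Appendix F]. In a *neural additive model* (NAM), each component is a ReLU network with one input and an affine output. In an *explainable boosting machine* (EBM), each component is an ensemble of decision trees with tests $z_j\ge r$ or $z_j<r$.

### 3.3 The explanation type

Let $(x_S;z_{\bar S})$ agree with $x$ on $S$ and with $z$ elsewhere. For a classifier, $S$ is *sufficient* if $f(x_S;z_{\bar S})=f(x)$ for all $z$. A set is *contrastive* if its complement is not sufficient. For a product distribution, put $v(S)=\mathbb E_z f(x_S;z_{\bar S})$. The queries are as follows.

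- **CSR:** is a given set $S$ sufficient?
- **MSR:** is there a sufficient set of size at most $d$?
- **MCR:** is there a contrastive set of size at most $d$?
- **FR:** is feature $i$ redundant, meaning that changing it alone never changes the class?
- **CC:** compute $\Pr[f(x_S;z_{\bar S})=f(x)]$ for uniform $z$.
- **SHAP-C and SHAP-R:** for classification and regression respectively, compute
$$\phi_i=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-1-|S|)!}{n!}\big(v(S\cup\{i\})-v(S)\big).$$

BMK assume that distributions can be summed or integrated efficiently. We make this precise as follows. On enumerable domains the marginals are tabulated. Otherwise, the truncated moments $\mathbb E[z_j^k\mathbf 1_{z_j\in I}]$ are computable in polynomial time for $0\le k\le3$ and rational intervals $I$. Continuous marginals have densities bounded by $2^{\mathrm{poly}}$. All our lower bounds use the uniform distribution, which meets these conditions.

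## 4 Main Complexity Results

**Theorem 1.** *The queries have the following complexities, where "-c" means complete.*

| Domain | Components | CSR, MSR | MCR | FR | CC, SHAP-C | SHAP-R |
|---|---|---|---|---|---|---|
| Enumerable | any | P | P | coNP-c | #P-c, pseudo-P | P |
| Discrete | splines | P | P | coNP-c | #P-c | P |
| Continuous | splines | $\mathrm P^{\surd}$ | $\mathrm P^{\surd}$ | $\mathrm P^{\surd}$ | #P-c | P |
| Discrete or continuous | EBMs | P† | P† | coNP-c | #P-c | P† |
| Discrete or continuous | NAMs | coNP-c | NP-c | coNP-c | #P-c | #P-c |

*In the first row, the upper bounds hold for all components computable in polynomial time. The lower bounds hold for each of the three component types.*

This is BMK's table with three differences.

**MSR for NAMs is stronger.** BMK obtain coNP-hardness and membership in $\Delta_2^P$. Their appendix also states coNP-completeness, but its membership argument gives only $\Delta_2^P$. We prove membership in coNP.

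**The entries marked † are corrected.** BMK list them as coNP-hard, NP-complete and #P-complete. By Theorem 1, each of these claims implies P = NP. Their reduction reads bit $j$ of a number $t$ with the test $t\ge2^j$, which does not determine that bit. A univariate ensemble with $k$ tests has at most $k+1$ constant pieces.

**The arithmetic for continuous splines is explicit.** BMK write PTIME where we write $\mathrm P^{\surd}$. Their algorithms add and compare exact extrema of cubics without accounting for the bit cost, so we prove their claim in the model they use. Removing the superscript would put the square-root sum problem in P (Remark 1). Whether that problem is in P is a long-standing open question [6, 7].

## 5 The Resulting Interpretability Hierarchy

Theorem 1, with the refinements in Propositions 2, 4 and 5 below, gives BMK's Theorems 1–4 in the following form.

**Corollary 2.** *Assume $\mathrm P\ne\mathrm{NP}$.*

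1. *CSR, MSR, MCR and SHAP-R are tractable for all GAMs on enumerable domains, but not on discrete or continuous domains. The same gap holds for CC and SHAP-C in the pseudo-polynomial sense.*
2. *For nonconstant Smooth GAM classifiers, FR is tractable on continuous domains, but not on enumerable or discrete ones.*
3. *On discrete and continuous domains, CSR, MSR, MCR and SHAP-R are intractable for NAMs. They are in P or $\mathrm P^{\surd}$ for splines, and in P for EBMs.*
4. *For Smooth GAMs, and for GAMs on enumerable domains, SHAP-R is tractable and SHAP-C is not.*

BMK's Theorem 5 compares upper bounds for additive models with lower bounds for non-additive models taken from other papers. Theorem 1 supplies all of those upper bounds.

## 6 Proof Outline

### 6.1 Polynomial-time algorithms and short certificates

Sufficient and contrastive reasons depend only on how far each component can move the score towards the other class. Each query compares a sum of these amounts with a threshold.

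**Proposition 1.** *CSR, MSR and MCR are in P on enumerable domains, for EBMs, and for splines on discrete domains. They are in $\mathrm P^{\surd}$ for splines on continuous domains. For NAMs, CSR and MSR are in coNP and MCR is in NP.*

For continuous components, redundancy is decided by the intermediate value theorem.

**Proposition 2.** *For splines on continuous domains, FR is in $\mathrm P^{\surd}$, and it is in P if $f$ is promised to be nonconstant. In all other rows, FR is in coNP.*

In regression, the marginal contribution of a feature does not depend on the set it joins.

**Proposition 3.** *SHAP-R is in P on enumerable domains, for splines, and for EBMs.*

### 6.2 Pseudo-polynomial time and counting

**Proposition 4.** *(a) Suppose the domain is enumerable and all component values, after a common scaling, are integers in $[-B,B]$. Then CC and SHAP-C take time polynomial in $B$ and the input length. (b) In every row, CC, SHAP-C and SHAP-R are computable in polynomial time with a #P oracle.*

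Part (a) is the integer setting of BMK's dynamic program. We prove it by multiplying polynomials.

### 6.3 Intractable queries

Folding gives a network whose graph has one triangular bump for each solution of a Partition instance. The decision queries detect a bump, and the numerical queries count the bumps.

**Proposition 5.** *For one-feature NAMs on discrete or continuous domains, CSR, MSR and FR are coNP-hard, MCR is NP-hard, and CC, SHAP-C and SHAP-R are #P-hard. This holds even with all weights and biases in $\{0,\pm1,\pm2\}$ and component values in $[0,1]$.*

The remaining lower bounds use the sum $s\cdot w$ directly.

**Proposition 6.** *FR is coNP-hard, and CC and SHAP-C are #P-hard, for each component type on $\{0,1\}^n$ and for EBMs on $[0,1]^n$. CC and SHAP-C are also #P-hard for splines on $[0,1]^n$.*

Since $\{0,1\}$ is both enumerable and discrete, Propositions 1–6 cover every entry of Theorem 1.

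## 7 Related Work

The classification is due to BMK [1], and the closest work on single-input hardness is [2]. The latter proves that verification on $[0,1]$ is NP-complete at width four and leaves width three open. Our construction settles width three (Remark 2).

Several ingredients of the construction are known. Folding by absolute values appears in work on the expressive power of depth [8, 9], and Partition underlies the hardness of ruler folding [10]. Sequences in which each term dominates the sum of its predecessors are familiar from knapsack cryptography [11]. Encoding Subset Sum as a coincidence between a periodic pattern and a perturbed one is an idea of Lohrey for compressed words [12], used for counting by Lifshits [13]. Our step is to realize both patterns as exact distance functions of a real input.

Sorting features by their worst-case effect comes from linear classifiers [14, 15] and is applied to GAMs in [1, 16]. We add the observation that one guessed input certifies a negative answer to MSR. Fixing the activation pattern of a network follows [17]. The formula for additive Shapley values is standard [18], as is the link between SHAP and expectations [19]. The redundancy reduction in Proposition 6 is the classical one for dummy players in weighted voting games [20].

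## 8 Limitations and Future Work

The theorem uses the arithmetic and distributional conventions of Sections 2 and 3. The bit complexity of the three $\mathrm P^{\surd}$ entries remains open. We do not treat feature interactions, which make MSR $\Sigma_2^P$-hard already at constant order [21].

## 9 Conclusion

Once the entries for boosted trees are corrected, the classification has an elementary proof. The algorithms rest on the extrema and distributions of single components. The lower bounds come from Partition, written either as a linear score or as the intersection of two folded sets.

# Appendix

## A Proof of Proposition 1

**Lemma 1.** *(a) On an enumerable domain, or for a spline or tree ensemble, a minimizer and a maximizer of a component $g$ can be found in P, or in $\mathrm P^{\surd}$ for splines on continuous domains. (b) A network component has a short minimizer and a short maximizer.*

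*Proof.* (a) On an enumerable domain, try every value. Otherwise let $L$ consist of the endpoints of the domain and the following points between them: the knots or thresholds, and the critical points of the nonconstant pieces. Then $L$ has polynomial size, and $g$ is monotone on each open interval between consecutive points of $L$.

On a discrete domain, it suffices to try the domain points within distance $1$ of $L$, which are found by binary search. On a continuous domain, it suffices to try $L$ itself: a spline is continuous, and an ensemble is constant on $[p,p')$ for consecutive $p,p'\in L$. For ensembles the values tried are rational. For splines they have the form $p+q\sqrt r$.

(b) On a discrete domain every point is short, so consider an interval. Replace each ReLU by the identity or by zero, in all possible ways. Each choice turns every neuron's input into an affine function. Its coefficients come from products of the weight matrices and are short. Let $L$ consist of the endpoints of the interval and the zeros in it of all the nonconstant functions that arise. Thus $L$ has at most $2^{\mathrm{poly}}$ points, all short.

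Consider an open interval between consecutive points of $L$. By induction on the layers, each neuron's input there is one of these affine functions. It therefore has constant sign, so its ReLU acts as the identity or as zero throughout. Hence $g$ is affine there, and by continuity its extrema are attained in $L$. ∎

Put $\eta=1$ if $f(x)=1$ and $\eta=-1$ otherwise, and define
$$\delta_j(z)=\eta\,\big(g_j(x_j)-g_j(z_j)\big).$$
Say that a number $\Delta$ *flips* if $\operatorname{step}(F(x)-\eta\Delta)\ne f(x)$. If $\Delta$ flips, so does every larger number. Each $\delta_j$ depends only on $z_j$, so a single input $z^*$ maximizes all of them. Assume $d\le n$, and set
$$\Delta(z)=\begin{cases}\sum_{j\notin S}\delta_j(z)&\text{for CSR},\\ \text{the sum of the } n-d \text{ smallest }\delta_j(z)&\text{for MSR},\\ \text{the sum of the } d \text{ largest }\delta_j(z)&\text{for MCR}.\end{cases}$$

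**Lemma 2.** *The following are equivalent: (i) the answer is No for CSR or MSR, or Yes for MCR; (ii) $\Delta(z^*)$ flips; (iii) $\Delta(z)$ flips for some $z$.*

*Proof.* We have $F(x_{\bar T};z_T)=F(x)-\eta\sum_{j\in T}\delta_j(z)$. So $T$ is contrastive exactly when $\sum_{j\in T}\delta_j(z^*)$ flips. Supersets of contrastive sets are contrastive. Hence (i) says that $\bar S$ is contrastive (CSR), that every set of size $n-d$ is (MSR), or that some set of size $d$ is (MCR). In each case this is (ii). Finally, $\Delta$ is nondecreasing in each $\delta_j$, so $\Delta(z)\le\Delta(z^*)$, and (ii) is equivalent to (iii). ∎

Lemma 1(a) and condition (ii) give the algorithms. For NAMs, guess a short $z$ and check (iii). By Lemma 1(b), $z^*$ can be taken short, so this gives the NP and coNP bounds. ∎

## B Proof of Proposition 2

Non-redundancy is witnessed by two inputs of different classes that differ only at $i$. On finite domains these inputs are short. For EBMs on intervals, move each coordinate down to the nearest point of $L$. This makes the inputs short and changes no component value. The other cases follow from a lemma.

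**Lemma 3.** *Suppose all components are continuous on intervals. Then feature $i$ is not redundant if and only if both $g_i$ and $f$ are nonconstant.*

*Proof.* Necessity is immediate. For sufficiency, let $g_i$ have range $[l,u]$ with $l<u$. The rest of the score takes every value in some interval $[A,A']$. Since $f$ is nonconstant, $A+l<0\le A'+u$. Then $r=\max(A,-u)$ lies in $[A,A']$ and satisfies $r+l<0\le r+u$. ∎

For splines, Lemma 1(a) decides both conditions. Whether $g_i$ is constant can also be read directly from its coefficients, which gives the promised case. For NAMs, the short extremal points of Lemma 1(b) certify both conditions. ∎

**Remark 1.** Given positive integers $r_1,\dots,r_n,k$, take $\beta_0=k$, $x=0$, and $g_j(t)=t^3/(2r_j)-3t/2$ on $[0,r_j]$. Then $f(x)=1$ and $\min g_j=-\sqrt{r_j}$. So $f$ is constant exactly when $\sum_j\sqrt{r_j}\le k$. This square-root sum comparison is thus decided by each of CSR with $S=\emptyset$, MSR with $d=0$, MCR with $d=n$, and, by Lemma 3, FR.

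## C Proof of Proposition 3

By linearity of expectation, $v(S\cup\{i\})-v(S)=g_i(x_i)-\mathbb E g_i$ whenever $i\notin S$. The weights defining $\phi_i$ sum to $1$, since each of the $n$ possible sizes of $S$ contributes $1/n$. Hence
$$\phi_i=g_i(x_i)-\mathbb E g_i.$$
(The formula in [1] has a spurious factor $1/n$.) On an enumerable domain, $\mathbb E g_i$ is an explicit sum. A spline or ensemble has polynomially many pieces of degree at most three, so $\mathbb E g_i$ is a linear combination of polynomially many truncated moments. ∎

## D Proof of Proposition 4

(a) Define Laurent polynomials $P_j=\mathbb E\,X^{g_j(z_j)}$ and $Q_j=X^{g_j(x_j)}$. Let $\Lambda$ be the linear map that sums the coefficients of $X^r$ over $r\ge-\beta_0$. By independence,
$$v(S)=\Lambda\Big(\prod_{j\in S}Q_j\prod_{j\notin S}P_j\Big).$$
The answer to CC is $v(S)$ or $1-v(S)$ for the uniform distribution. Grouping the sets $S$ by size gives
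$$\phi_i=\sum_{k=0}^{n-1}\frac{k!\,(n-1-k)!}{n!}\,\Lambda\Big([Y^k]\,(Q_i-P_i)\prod_{j\ne i}(P_j+YQ_j)\Big),$$
where $[Y^k]$ extracts a coefficient. Every partial product has $O(n^2B)$ terms with short coefficients, so we can multiply out.

(b) On a finite domain, expand each $v(S)$ as $\sum_z\Pr(z)f(x_S;z_{\bar S})$. The answer becomes a sum of $2^{\mathrm{poly}}$ rationals, each computable in polynomial time. Truncate them to polynomially many binary places, enough for the required precision, and scale them to integers. The positive terms and the absolute values of the negative terms then sum to two #P functions. For uniform or tabulated marginals the terms have a short common denominator, so no truncation is needed.

On a continuous domain, cut each interval into $K$ equal cells. Replace the random coordinates, one at a time, by the left endpoints of their cells. Each replacement changes $v(S)$ by at most $2^{\mathrm{poly}}/K$, where the polynomial does not depend on $K$:

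- In regression only NAMs remain after Proposition 3, and they are $2^{\mathrm{poly}}$-Lipschitz.
- In classification, fix the other coordinates. The component is monotone between consecutive points of the set $L$ from Lemma 1, so $f$ is constant on all but $O(|L|)$ cells. Each cell has probability at most $2^{\mathrm{poly}}/K$.

The coefficients of the values $v(S)$ in any answer have total absolute value at most $2$. So a number $K$ of polynomial length reduces the problem to the finite case. ∎

## E Proof of Proposition 5

For $c=(c_1,\dots,c_m)$, let $Z_c=\{s\cdot c:s\in\{\pm1\}^m\}$ and
$$D_c(t)=\Big|\cdots\big|\,||t|-c_m|-c_{m-1}\big|\cdots-c_1\Big|.$$
Formally, $D_c(t)=|t|$ if $m=0$. Otherwise $D_c(t)=D_{c'}(|t|-c_m)$, where $c'=(c_1,\dots,c_{m-1})$.

**Lemma 4 (folding).** *If $c_j\ge\sum_{i<j}c_i$ for every $j$, then $D_c(t)=\operatorname{dist}(t,Z_c)$ for all real $t$.*

*Proof.* For $m=0$ we have $Z_c=\{0\}$. Otherwise $Z_c$ is the union of $c_m+Z_{c'}\subseteq[0,\infty)$ and its mirror image. Therefore
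$$\operatorname{dist}(t,Z_c)=\operatorname{dist}(|t|,\,c_m+Z_{c'})=\operatorname{dist}(|t|-c_m,\,Z_{c'}),$$
and induction applies. ∎

Given a Partition instance $w$, let $M$ be the least power of two exceeding $\sum_j w_j$. Put
$$b_j=2^jM,\qquad a_j=b_j+w_j,\qquad R=2^{m+1}M,$$
$$\boxed{\,h(t)=\operatorname{ReLU}\big(1-D_a(t)-D_b(t)\big).}$$
Since $|u|=\operatorname{ReLU}(u)+\operatorname{ReLU}(-u)$, this is a network with $O(m)$ neurons and short parameters.

**Lemma 5.** *There are exactly $N$ points $p$ in $Z_a\cap Z_b$, all nonzero integers in $(-R,R)$. Within distance $1/2$ of such a point, $h(t)=1-2|t-p|$. Everywhere else, $h(t)=0$.*

*Proof.* By uniqueness of binary expansions, $s\cdot b$ runs once through the odd multiples of $2M$ in $(-R,R)$. The equation $s\cdot a=s'\cdot b$ says that
$$s\cdot w=(s'-s)\cdot b.$$
The left side has absolute value less than $M$, and the right side is a multiple of $M$. So equality holds exactly when $s\cdot w=0$ and $s=s'$. This proves the first claim.

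Lemma 4 applies to both $a$ and $b$, because $\sum_{i<j}a_i<(2^j-2)M+M<b_j$. If $h(t)>0$, the points of $Z_a$ and $Z_b$ nearest to $t$ are integers less than $1$ apart. They are therefore a single point $p$, and $2|t-p|<1$. Conversely, if $p\in Z_a\cap Z_b$ and $|t-p|\le1/2$, then $p$ is a nearest integer to $t$. Hence $D_a(t)=D_b(t)=|t-p|$. ∎

Take as domain either the interval $[-R,R]$ or the integers in it. Let $f=\operatorname{step}(2h-1)$ and $x=0$, so that $f(x)=h(x)=0$. By Lemma 5, $f(t)=1$ exactly when $t$ is within $1/4$ of one of the $N$ points.

**Decision queries.** The classifier $f$ is constant exactly when $N=0$. So CSR with $S=\emptyset$, MSR with $d=0$, and FR have answer Yes exactly when $N=0$. MCR with $d=1$ has answer Yes exactly when $N>0$.

**Numerical queries.** Each of the $N$ points contributes $1$ to the sums of $f$ and $h$ over the integers, and $1/2$ to their integrals. Thus $\mathbb Ef=\mathbb Eh=\mu$, where $\mu=N/(2R+1)$ on the discrete domain and $\mu=N/(4R)$ on the continuous one. CC with $S=\emptyset$ returns $1-\mu$. With one feature, $\phi_1=v(\{1\})-v(\emptyset)$, so SHAP-C for $f$ and SHAP-R for $h$ both return $-\mu$. Each answer determines $N$.

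**Small parameters.** The only large parameters are the biases $\pm a_j$ and $\pm b_j$. Generate each $a_j$ and $b_j$ from its binary digits with a chain of neurons $u\mapsto\operatorname{ReLU}(2u+\text{digit})$. Carry values across layers using $u=\operatorname{ReLU}(u)-\operatorname{ReLU}(-u)$. In the continuous case, $\log_2R$ initial doublings also let us use the domain $[-1,1]$. All weights and biases now lie in $\{0,\pm1,\pm2\}$, and the size remains polynomial. ∎

**Remark 2.** For $y\in[0,1]$, put $t=R(2y-1)$. Two neurons per layer compute $D_a(t)$ while a third carries $y$. Two neurons per layer then compute $D_b(t)$ while the third carries $D_a(t)\ge0$. The output $D_a(t)+D_b(t)$ has exactly $N$ zeros. So deciding whether a ReLU network of width three has a zero in $[0,1]$ is NP-hard, which answers a question of [2].

## F Proof of Proposition 6

Let $\sigma(t)=-1$ for $t<1/2$ and $\sigma(t)=1$ otherwise. This is a tree with one test. On $\{0,1\}$ it equals $2t-1$, so there it is also a spline and a network. For uniform $t$ in $\{0,1\}$ or $[0,1]$, the sign $\sigma(t)$ is uniform.

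**FR.** Use the score $\sigma(z_0)+2\sum_{j=1}^m w_j\sigma(z_j)$. The second term is an even integer, so $z_0$ affects the class exactly when that term vanishes. Hence feature $0$ is redundant if and only if $N=0$.

**CC and SHAP-C.** Use the score $\sum_{j=1}^m w_j\sigma(z_j)$ and any $x$. The symmetry $s\mapsto-s$ gives
$$\mathbb Ef=\frac12+\frac N{2^{m+1}}.$$
CC with $S=\emptyset$ determines $\mathbb Ef$. So does SHAP-C, by Shapley's efficiency identity [22]:
$$\sum_i\phi_i=v([m])-v(\emptyset)=f(x)-\mathbb Ef.$$

For splines on $[0,1]$, replace the jump of $\sigma$ by a linear ramp, or any smoother spline transition, on an interval of length $2^{-m-3}/m$. Some coordinate lands in this interval with probability at most $2^{-m-3}$, so $\mathbb Ef$ changes by at most that amount. Then $2^{m+1}(\mathbb Ef-\tfrac12)$ is within $1/4$ of $N$, and rounding recovers $N$. ∎
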